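# THE COMPUTATIONAL COMPLEXITY OF REDESCENDING *M*-ESTIMATES OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

> Joint $M$-estimates of location and scatter in $\mathbb R^p$, defined as global minimizers, are studied for piecewise rational weights $u$ with $u(s)$ nonincreasing and $su(s)$ nondecreasing and bounded. Suppose the sill is $p+\nu$, where $\nu$ grows polynomially with $p$. If $(s+b)u(s)$ is nondecreasing for some $b>0$, then for large $p$ the objective can be minimized in polynomial time. Otherwise its minimization is NP-hard. For Huber weights with $p^\delta\le\nu\le p^{1-\delta}$, the least error per observation that can be guaranteed in polynomial time is asymptotically $\frac12\log(p/\nu)$, assuming the small set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

*AMS subject classifications.* Primary 62H12, 62F35; secondary 68Q17.

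*Key words and phrases.* Redescending $M$-estimate, Huber weights, hidden convexity, NP-hardness.

## 1. Introduction

When an estimate is defined as the minimizer of a nonconvex function, knowing that it exists does not tell us whether it can be found. This paper examines that question for the $M$-estimates of multivariate location and scatter.

For a sample $y_1,\dots,y_n\in\mathbb R^p$, a vector $\mu$ and a positive definite matrix $\Sigma$, write $s_i=(y_i-\mu)'\Sigma^{-1}(y_i-\mu)$. The estimates in question minimize

$$L(\mu,\Sigma)=\sum_{i=1}^n\rho(s_i)+\tfrac12 n\log|\Sigma|. \tag{1.1}$$

We write $2\rho'(s)=(p+\nu)u(s)$, where $su(s)\to1$ as $s\to\infty$ and $\nu>0$ is a tuning constant. In the terminology of Kent and Tyler (1991), $p+\nu$ is the sill. The stationary points of (1.1) solve

$$\mu=\frac{\operatorname{ave}\{w_iy_i\}}{\operatorname{ave}\{w_i\}},\qquad \Sigma=(p+\nu)\operatorname{ave}\{w_i(y_i-\mu)(y_i-\mu)'\},\qquad w_i=u(s_i). \tag{1.2}$$

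Up to a scalar factor in $\Sigma$, the choice $u(s)=1/(1+s)$ gives the $t$-likelihood on $\nu$ degrees of freedom. The choice $u(s)=\min(1,1/s)$ gives the Huber weights.

If $\mu$ is known and $su(s)$ is nondecreasing, then (1.1) is geodesically convex; see Auderset, Mazza and Ruh (2005), Wiesel (2012) and Dümbgen, Pauly and Schweizer (2015). Running time bounds for Tyler's scatter estimate are given by Franks and Moitra (2020) and Lau and Ramachandran (2025).

Less is known when $\mu$ is estimated. Kent and Tyler (1991) showed that if $(s+b)u(s)$ is increasing for some $b>0$, then a monotone weight function can be tuned so that (1.2) has only one solution. Outside the $t$ family they left computation open. Reweighting algorithms are now known to decrease (1.1) [Kent, Tyler and Vardi (1994), Arslan (2004)], but descent leads only to a stationary point. The global results for the joint problem in Dümbgen, Pauly and Schweizer (2015) concern the $t$-likelihood with $\nu\ge1$. The hardness results known to us, such as those of Bernholt (2006) and Hardt and Moitra (2013), concern high breakdown procedures, which must detect subspaces containing many observations. They do not apply to monotone weights.

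We show that the condition of Kent and Tyler marks the boundary of efficient computation. Let $u$ be piecewise rational, with $u(s)$ nonincreasing and $su(s)$ nondecreasing.

- If $(s+b)u(s)$ is nondecreasing for some $b>0$, then (1.1) reduces exactly to a convex program once $\nu$ exceeds an explicit constant that does not depend on $p$.
- If there is no such $b$, then minimizing (1.1) is NP-hard for every tuning in which $\nu$ grows polynomially with $p$.

The second case includes the Huber weights. For these, when $p^\delta\le\nu\le p^{1-\delta}$, we also find the best accuracy attainable in polynomial time, under a standard hypothesis stronger than $\mathrm P\ne\mathrm{NP}$.

Section 2 restates the problem in terms of the weights. Section 3 contains the general results, and Section 4 treats the Huber weights. All proofs are collected in Section 5.

## 2. The problem in terms of the weights

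The following condition is assumed throughout.

**CONDITION R.** (i) The function $u$ is positive, continuous and nonincreasing on $[0,\infty)$, the function $\psi(s)=su(s)$ is nondecreasing, and $u(0)=\psi(\infty)=1$.

(ii) The half-line is a finite union of intervals on each of which $u$ is a ratio of polynomials with rational coefficients.

The normalization $u(0)=1$ costs nothing, since replacing $u(s)$ by $\alpha u(\alpha s)$ only rescales $\Sigma$.

**DEFINITION 2.1.** Let

$$\beta=\max\{b\ge0\mid (s+b)u(s)\text{ is nondecreasing}\},\qquad \kappa=\sup_{s\ge0}\{1/u(s)-s\}.$$

Under Condition R we have $0\le\beta\le1\le\kappa<\infty$ and $1-\psi\le\kappa u$. Both $u$ and $1/u$ are Lipschitz. Let $R$ be the antiderivative of $u$ for which

$$R(s)=1+\log s+O(1/s),\qquad s\to\infty. \tag{2.1}$$

A *design* is a finite set of points $y_i$ carrying positive rational masses $m_i$. Its objective function is

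$$\Lambda(\mu,\Sigma)=\sum m_iR(s_i)+\log|\Sigma|.$$

A sample is the design with $m_i=(p+\nu)/n$, and then $L=\frac12n\Lambda$ up to a constant. Conversely, any design of total mass $p+\nu$ is a sample with repeated points.

**CONDITION D\*.** For each proper affine subspace $\mathcal H\subset\mathbb R^p$, the mass lying outside $\mathcal H$ exceeds $p-\dim\mathcal H$.

This is Condition D\* of Kent and Tyler (1991). By their Theorem 3.1, it implies that $\Lambda$ attains its minimum. Every design considered below satisfies it.

Since $R$ is concave, it has the half-quadratic representation [Geman and Reynolds (1992)]

$$R(s)=\min_{0<w\le1}\{ws+\phi(w)\},\qquad \phi(w)=\max_{s\ge0}\{R(s)-ws\},$$

with the minimum at $w=u(s)$. Define $H$ by $H\{u(s)\}=1-\psi(s)$. This is a nondecreasing function on $(0,1]$, with a vertical segment in its graph for each interval on which $u$ is constant. By differentiation and (2.1),

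$$w\phi'(w)=H(w)-1,\qquad 0\le H(w)\le\kappa w,\qquad \phi(w)\ge-\log w. \tag{2.2}$$

Given weights $w_i\in(0,1]$, put $z_i=(y_i',1)'$ and

$$W=\sum m_iw_i,\qquad Z_w=\sum m_iw_iz_iz_i',$$

$$\mu_w=W^{-1}\sum m_iw_iy_i,\qquad \Sigma_w=\sum m_iw_i(y_i-\mu_w)(y_i-\mu_w)'.$$

The embedding of Kent and Tyler gives $|\Sigma_w|=|Z_w|/W$ and, with $s_i$ computed from $(\mu_w,\Sigma_w)$,

$$z_i'Z_w^{-1}z_i=s_i+1/W. \tag{2.3}$$

The *leverages* $m_iw_i(s_i+1/W)$ therefore lie in $[0,1]$ and sum to $p+1$. Finally, let

$$F(w)=p+\log|Z_w|-\log W+\sum m_i\phi(w_i).$$

An *$\varepsilon$-minimizer* of a function is a point where the function is within $\varepsilon$ of its minimum.

**LEMMA 2.1.** (i) *$\Lambda(\mu_w,\Sigma_w)\le F(w)$, and $\min\Lambda=\min F$.*

(ii) *If $w$ is an $\varepsilon$-minimizer of $F$, $\varepsilon\le m_i$, and $s_i$ is computed from $(\mu_w,\Sigma_w)$, then $w_i/u(s_i)=1+O\{(\varepsilon/m_i)^{1/2}\}$.*

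(iii) *If $(\mu,\Sigma)$ is an $\varepsilon$-minimizer of $\Lambda$, $\varepsilon\le1$, and $w_i=u(s_i)$, then $w$ is an $\varepsilon$-minimizer of $F$. Moreover, the eigenvalues of $\Sigma^{-1}\Sigma_w$ are $1+O(\varepsilon^{1/2})$, and $W(\mu-\mu_w)'\Sigma^{-1}(\mu-\mu_w)\le\varepsilon$.*

(iv) *At every solution of (1.2), $W\ge\nu/\kappa$.*

**LEMMA 2.2.** *For $0\le b\le\beta$, the function $F_b=F+\log W-bW$ is convex in the variables $t_i=\log w_i$.*

PROOFS. See Section 5.

Thus all the nonconvexity is in the term $-\log W$, which is absent when $\mu$ is known.

## 3. Tractable and intractable weight functions

The function $u$ is regarded as fixed. An instance consists of a rational $\nu$ and a sample with rational coordinates satisfying Condition D\*. Its size is the bit length of the sample plus the numerator and denominator of $\nu$.

**THEOREM 3.1.** *Suppose $\beta>0$ and $\nu\ge\kappa/\beta$. Then every solution of (1.2) is a global minimizer of $L$. An $\varepsilon$-minimizer of $L$ can be computed in time polynomial in the size of the instance and $\log(1/\varepsilon)$.*

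Up to strictness of the monotonicity, this range of $\nu$ is covered by the uniqueness result in Theorem 3.3 of Kent and Tyler (1991); Lemma 2.1(iv) is their bound (3.8) with $b=\kappa$. What is added here is an exact convex formulation and a running time. The main result is a converse.

**DEFINITION 3.1.** A *polynomial tuning* is a sequence of rationals $\nu_p$, computable in time $p^{O(1)}$ and with numerators and denominators $p^{O(1)}$, such that $\nu_p\ge p^\delta$ for some $\delta>0$ and all large $p$.

**THEOREM 3.2.** *Suppose $\beta=0$, and fix any polynomial tuning. Given a sample in $\mathbb R^p$ satisfying Condition D\* with $\nu=\nu_p$, it is NP-hard, under Turing reductions, to find $(\mu,\Sigma)$ with $L(\mu,\Sigma)\le\min L+1$.*

**COROLLARY 3.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $u$ satisfying Condition R and a polynomial tuning. Then (1.1) can be minimized to any prescribed accuracy in polynomial time, for all large $p$, if and only if $(s+b)u(s)$ is nondecreasing for some $b>0$.*

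The mechanism behind Theorem 3.2 is as follows. Put a large mass at the origin and a cluster on each of $k$ coordinate axes. The squared distance $s$ of each cluster essentially solves $(s+1/W)u(s)=\text{constant}$. When $\beta=0$ the left side is not monotone, and the cluster can be given two stable states. The term $-\log W$ is convex in the total weight, and so it favors a mixture of the two states. This produces a symmetric sample with exponentially many global minimizers. A few light, distant points then break the ties according to the size of a cut in a given graph. The use of coexisting states to encode cuts is familiar from spin systems; see Sly (2010).

The two families of examples given by Kent and Tyler are tractable. The first is, after normalization,

$$u(s)=\min\{1,1/(s+b)\},\qquad 0<b\le1. \tag{3.1}$$

Here $\beta=b$ and $\kappa=1$, so Theorem 3.1 applies for $\nu\ge1/b$. For $b=1$ this is the usual range $\nu\ge1$ for the $t$-likelihood. The second family consists of positive combinations of functions $1/(s+b_j)$, for which $\beta\ge\min b_j$.

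Smoothness and strict monotonicity are not enough. The weight $u(s)=(1+s)/(1+s+s^2)$ is strictly decreasing and $\psi$ is strictly increasing, but $\beta=0$.

For every weight function an approximation is available.

**THEOREM 3.3.** *If $\nu>1$, then in time polynomial in the size of the instance and $\log(1/\varepsilon)$ one can find $(\mu,\Sigma)$ with*

$$L(\mu,\Sigma)\le\min L+\frac n2\log\frac{\kappa(p+\nu)}{\nu-1}+\varepsilon.$$

Corollary 3.1 does not cover tunings with bounded $\nu$. In particular, the complexity of the $t$-likelihood with $\nu<1$ is not settled here. The hardness results concern global minimization in the worst case, and the samples constructed contain repeated points.

## 4. The Huber *M*-estimates

Let $u(s)=\min(1,1/s)$, with the same weight used in both equations of (1.2). Then $\beta=0$, $\kappa=1$ and $\phi(w)=-\log w$, so Theorem 3.2 applies. The next result shows that the difficulty is not confined to high accuracy. It requires the following hypothesis.

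**CONDITION B.** For each $0<\delta<1/3$, no randomized polynomial time algorithm distinguishes, with error probability at most $1/3$, between the following two kinds of bipartite graph with $N$ vertices on each side:

(a) those having a complete bipartite subgraph with at least $N/3$ vertices on each side;

(b) those having none with at least $\delta N$ vertices on each side.

Manurangsi (2018) proved that this problem is NP-hard, even with $1/3$ replaced by any constant below $1/2$, under the small set expansion hypothesis of Raghavendra and Steurer (2010). Condition B therefore follows from that hypothesis together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**THEOREM 4.1.** *Assume Condition B. Take the Huber weights and a polynomial tuning with $p^\delta\le\nu_p\le p^{1-\delta}$ for some $\delta>0$ and all large $p$. Then for no $\alpha<1$ does a randomized polynomial time algorithm find, with probability at least $2/3$ on every sample satisfying Condition D\*, a pair $(\mu,\Sigma)$ with*

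$$L(\mu,\Sigma)\le\min L+\alpha\,\frac n2\log(p/\nu_p).$$

Hence the bound of Theorem 3.3 is asymptotically optimal in this range. A customary tuning places the cutoff at a fixed quantile of $\chi_p^2$ and requires consistency at the normal distribution. This gives $\nu\asymp p^{1/2}$. After rounding $\nu$ to an integer, the best guarantee under Condition B is an error of $\{\frac14+o(1)\}\log p$ per observation.

There is a simple remedy. The weights (3.1) with $b=1/\nu$ differ from the Huber weights by a factor of at most $1+1/\nu$. They have $\phi(w)=bw-\log w$, and the algorithm of Theorem 3.1 applies to them uniformly in $b$.

## 5. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. These, and the constants in $O(\cdot)$, depend only on $u$ and the tuning.

**PROOF OF LEMMA 2.1.** With $s_i$ computed from $(\mu_w,\Sigma_w)$ we have $\sum m_iw_is_i=p$. Hence

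$$F(w)-\Lambda(\mu_w,\Sigma_w)=\sum m_i\{\phi(w_i)+w_is_i-R(s_i)\}\ge0.$$

If instead $w_i=u(s_i)$, with $s_i$ computed from an arbitrary $(\mu,\Sigma)$, then

$$\Lambda(\mu,\Sigma)-F(w)=\operatorname{tr}(\Sigma^{-1}\Sigma_w)-\log|\Sigma^{-1}\Sigma_w|-p+W(\mu-\mu_w)'\Sigma^{-1}(\mu-\mu_w)\ge0.$$

These identities give (i) and (iii).

Since $1/u$ is Lipschitz, $\phi(w)+c\log w$ is convex for some $c>0$. Thus $\phi(w)+ws-R(s)\ge c(r-1-\log r)$, where $r=w/u(s)$, and (ii) follows.

At a solution of (1.2), $\sum m_i\psi(s_i)=p$, so $\nu=\sum m_i\{1-\psi(s_i)\}\le\kappa W$. □

**PROOF OF LEMMA 2.2.** By the Cauchy–Binet formula, $|Z_w|$ is a nonnegative combination of the functions $\exp(\sum_{i\in I}t_i)$ with $|I|=p+1$. Its logarithm is therefore convex, as in Barthe (1998). The derivative of $\phi(e^t)-be^t$ is $-(s+b)u(s)$, where $u(s)=e^t$, and this is nondecreasing in $t$. □

**PROOF OF THEOREMS 3.1 AND 3.3.**

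*Step 1.* We first bound the minimizers. For $r>0$ let $S_r=\{i\mid -t_i\le r\}$, and let $d_r$ be the rank of $\{z_i;\ i\in S_r\}$. A basis $I$ chosen greedily satisfies $-\sum_It_i=\int_0^\infty(p+1-d_r)\,dr$. Keep only this term in the Cauchy–Binet formula, and use $W\le(p+\nu)\max w_i$ and (2.2). This gives

$$F(w)\ge-K+\int_0^\infty\Big\{\sum_{i\notin S_r}m_i-(p+1-d_r)+1(S_r=\emptyset)\Big\}dr,$$

where $K$ is polynomial in the size of the instance.

By Condition D\*, the integrand is positive for $r<\max|t_i|$, and it vanishes thereafter. It is a multiple of $1/(nq)$, where $q$ is the denominator of $\nu$. Since $F(1,\dots,1)$ is polynomially bounded, every minimizer lies in a box $-T\le t_i\le0$ with $T$ polynomial.

*Step 2.* Let $b\in\{0,\beta\}$, and increase the weights along the path $\min(e^rw_i,1)$, $r\ge0$. Let $W_1$ be the mass of the points whose weight has reached 1. By (2.3), their leverages sum to at least $W_1/W$. Hence, by (2.2), as long as $bW\le1$,

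$$\frac{dF_b}{dr}\le p+1-\frac{W_1}W-(p+\nu-W_1)+(\kappa-b)(W-W_1)\le1-\nu+(\kappa-b)W. \tag{5.1}$$

*Step 3.* Suppose $\beta>0$ and $\nu\ge\kappa/\beta$. Put $G(W)=\beta W-\log W$ for $W\ge1/\beta$, and $G(W)=1+\log\beta$ otherwise. This function is convex and nondecreasing, so $\widetilde F=F_\beta+G(W)$ is convex in $t$. Also $\widetilde F\le F$, with equality of values and directional derivatives wherever $W\ge1/\beta$.

At a solution of (1.2), the derivative of $\log|Z_w|-\log W$ with respect to $w_i$ is $m_is_i$, and $w_i$ minimizes $w\mapsto ws_i+\phi(w)$. So all feasible directional derivatives of $F$ are nonnegative there. By Lemma 2.1(iv), $W\ge1/\beta$. The solution therefore minimizes $\widetilde F$, and hence $F$.

On the box of Step 1, $\widetilde F$ has a polynomially bounded Lipschitz constant. It can be evaluated to $j$ binary places in time polynomial in $j$ and the size of the instance, since $R$ is elementary and $u(s)=w$ can be solved by bisection. Given such an evaluation procedure, the ellipsoid method finds an $\varepsilon$-minimizer of a convex function on a box in time polynomial in $\log(1/\varepsilon)$ and the other parameters [Grötschel, Lovász and Schrijver (1988), Section 4.3].

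If the resulting point has $W<1/\beta$, follow the path of Step 2 until $W=1/\beta$. By (5.1), $\widetilde F$ does not increase. We obtain an $\varepsilon$-minimizer of $F$. Rounding the weights, rescaling $\varepsilon$ and applying Lemma 2.1(i) proves Theorem 3.1.

*Step 4.* For Theorem 3.3, minimize $F_0$ on the box. By (5.1) with $b=0$, the resulting point $w$ may be assumed to have $W\ge(\nu-1)/\kappa$. Let $w^*$ minimize $F$; its total weight $W^*$ is at most $p+\nu$. Then

$$F(w)=F_0(w)-\log W\le F(w^*)+\log(W^*/W)+\varepsilon. \qquad\square$$

Four lemmas are needed for Theorem 3.2. From here to the end of its proof, $\beta=0$ and $\nu$ is large.

**LEMMA 5.1.** *There are $x_0\in[0,1]$ and $H_0\in[0,1)$, with $H_0=0$ if and only if $x_0=0$, having the following property. For each large $\nu$ there are a number $\ell\in[\nu^{-C},1]$ and a closed interval $J^+\subset(0,1)\cap[x_0-\ell,x_0+\ell]$, of length at least $c\ell$, such that:*

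(i) *$\max J^+\le2\min J^+$, and on $J^+$ the function $H$ is differentiable, with $H'\le1/(8\nu)$ and $|H-H_0|\le\ell/\nu$;*

(ii) *$\{H(x)-H_0\}/(x-x_0)\ge8/\nu$ whenever $|x-x_0|\ge C\ell$.*

PROOF. Since $(s+b)u(s)=1-H(x)+bx$ at $x=u(s)$, we have $\inf H'=\beta=0$. The function $H$ is semialgebraic, so $H'$ has the one-sided limit 0 at some point $x_0$. Choose $x_0=0$ if possible, and let $H_0$ be the corresponding one-sided limit of $H$. If $x_0>0$, then $H$ is positive on $(0,1]$, so $H_0>0$. Also $H_0<1$, because $\psi'(0)=1$ and $u$ is Lipschitz.

If $H=H_0$ on an interval adjoining $x_0$, take $\ell=1$ and let $J^+$ be a fixed short subinterval. Then (ii) is vacuous.

Otherwise, on each available side of $x_0$, $|H-H_0|$ has a Puiseux expansion in $|x-x_0|$. Let $\alpha>1$ be the larger of the leading exponents. By monotonicity, $|H(x)-H_0|\ge c|x-x_0|^\alpha$ throughout $(0,1]$. On the side with exponent $\alpha$, $H'(x)\le C|x-x_0|^{\alpha-1}$ near $x_0$. Take $\ell=\nu^{-1/(\alpha-1)}$, and let $J^+$ consist of the points on that side whose distance from $x_0$ is between $c\ell$ and $2c\ell$, with $c$ small. □

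We now define the symmetric designs. Let $J$ be the middle third of $J^+$. Fix an integer $A$ with $\nu^{-A}\le\ell^2\nu^{-4}$, and put $\tau=\lceil\nu\rceil^{-A}$ and $\varepsilon_0=\nu^{-3A}$. Fix a rational $\theta_+>1$ with $1-1/\theta_+>H_0$.

- If $x_0>0$, put $\eta=0$ and $\sigma=\ell$, and fix a rational $\theta_->1$ with $1-1/\theta_-<H_0$.
- If $x_0=0$, put $\eta=1/\lceil\nu^{1/2}/\ell\rceil$, $\sigma=1$ and $\theta_-=1-\eta/2$.

Let $\Theta$ be the grid which divides $[\theta_-,\theta_+]$ into $\lceil\nu\rceil^{3A+2}$ equal steps. Let $\nu'\in[\nu-1,\nu]$ be rational. For $\theta\in\Theta$, the design $\mathcal D_\theta$ in $\mathbb R^k$ has mass $\theta$ at each coordinate vector $e_j$, mass $\eta$ at each $\tau e_j$, and mass $M=\nu'+k(1-\theta-\eta)$ at the origin.

Any design with mass exceeding 1 at the origin, and mass exceeding 1 on each axis away from the origin, satisfies Condition D\*. Indeed, a subspace $\mathcal H$ through the origin contains at most $\dim\mathcal H$ axes, and any other $\mathcal H$ meets at most $\dim\mathcal H+1$ axes.

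Let $w_0$, $x_j$ and $v_j$ be the weights of $0$, $e_j$ and $\tau e_j$, for $1\le j\le k$. Put

$$W_j=\theta x_j+\eta v_j,\qquad U_j=\theta x_j+\eta\tau v_j,\qquad Q_j=\theta x_j+\eta\tau^2v_j,$$

$$D_j=W_j-U_j^2/Q_j=\eta v_j(1-\tau)^2\theta x_j/Q_j\in[0,\eta].$$

Then $W=Mw_0+\sum W_j$. With $D=Mw_0+\sum D_j$, taking a Schur complement gives

$$|Z_w|=D\prod Q_j,\qquad z'Z_w^{-1}z=\sum_j\frac{a_j^2}{Q_j}+\frac1D\Big(1-\sum_j\frac{a_jU_j}{Q_j}\Big)^2 \tag{5.2}$$

for $z=(a_1,\dots,a_k,1)'$.

**LEMMA 5.2.** *There are constants $k_0$ and $c_0>0$ such that the following hold whenever $k$ is even and $k_0\le k\le c_0\nu$.*

(i) *For every $\theta\in\Theta$, every $3\varepsilon_0$-minimizer of $F$ has $D,W\in[0.9\nu,1.1\nu]$ and $\nu^{-C}\le Q_j\le C$.*

(ii) *For some $\theta\in\Theta$, every $\varepsilon_0$-minimizer has the following property: there is an interval of length $c\sigma$ with at least $ck$ of the numbers $\log Q_j$ on each side of it.*

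PROOF. In Steps 1–4, $w$ is a $3\varepsilon_0$-minimizer and $\lambda=1/W$. The squared distances of $0$ and $e_j$, computed from $(\mu_w,\Sigma_w)$, are denoted by $s_0$ and $s_j$. A term $O(\nu^{-A})$ is called negligible. By Lemma 2.1(ii), each weight equals $u$ at the corresponding squared distance, up to a negligible relative error.

*Step 1.* The leverage of the origin is at most 1, so $\psi(s_0)=O(1/\nu)$. Hence $s_0=O(1/\nu)$ and $w_0=1-O(1/\nu)$. This gives the bounds on $D$ and $W$ if $c_0$ is small.

By (5.2), the leverages of the points on the $j$th axis sum to $1+D_j/D$. Since $\psi\ge1-\kappa u$,

$$\theta+\eta-\kappa W_j\le1+\eta/D+O(\nu^{-A}).$$

Thus $W_j\ge c$ if $x_0>0$, and $W_j\ge c\eta$ if $x_0=0$. As $Q_j\ge\tau^2W_j$, part (i) follows. By (5.2), all the weights are then at least $\nu^{-C}$.

*Step 2.* The leverage $\theta x_j(s_j+\lambda)$ lies between $\theta x_j/Q_j$ and 1. Put

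$$g_j=1-\psi(s_j)-H_0-\lambda\{u(s_j)-x_0\},\qquad g=1-1/\theta-H_0+\lambda x_0.$$

Up to negligible terms, it follows that

$$g_j\ge g\ \text{ for all }j,\qquad g_j=g\ \text{ if }x_j\ge\min J. \tag{5.3}$$

Lemma 5.1 and the monotonicity of $H$ give three bounds:

- $g_j\le C\ell/\nu$ if $x_j\le\max J$;
- $g_j\ge-C\ell/\nu$ if $x_j\ge\min J$;
- $|g_j|\ge|x_j-x_0|/\nu$ if $|x_j-x_0|\ge C\ell$.

At $\theta=\theta_+$ we have $g\ge c$, so every $x_j$ lies above $J$. At $\theta=\theta_-$ we have $g\le-c$ if $x_0>0$, and $g\le-\eta/2$ if $x_0=0$. In both cases every $x_j$ lies below $J$. For any $\theta$, (5.3) and the three bounds also show that

$$x_j\le\max J\ \text{ and }\ x_i\ge\min J\quad\Longrightarrow\quad |x_j-x_0|+|x_i-x_0|\le C\ell. \tag{5.4}$$

*Step 3.* At most one $x_j$ lies in $J$. Suppose $x_1,x_2\in J$, and let $h(x)=\log x+\theta\phi(x)$. By (2.2),

$$x^2h''(x)=\theta xH'(x)-\{1-\theta+\theta H(x)\}.$$

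By (5.3), the expression in braces equals $\theta\lambda x_1$ at $x=x_1$, up to a negligible term. For $x\in J^+$, Lemma 5.1(i) therefore gives

$$x^2h''(x)\le\theta x_1\{3/(8\nu)-\lambda\}+O(\nu^{-A}),$$

and so $h''\le-c/\nu$ on $J^+$.

Replace $(x_1,x_2)$ by $(x_1\pm|J|,\,x_2\mp|J|)$. For one choice of sign, $h(x_1)+h(x_2)$ falls by at least $c\ell^2/\nu$. The value of $W$ is unchanged, while $D$ and $\log(Q_j/x_j)$ change negligibly. This contradicts the near minimality of $w$.

*Step 4.* Call a weight vector *low* if all but $c_1k$ of the $x_j$ lie below $J$, and *high* if all but $c_1k$ lie above $J$. We show that, for a small constant $c_1$, the same $F$ cannot have both a low $3\varepsilon_0$-minimizer $w$ and a high one $w'$.

By (5.4), $x_j'-x_j\ge-C\ell$ for all $j$. Also $x_j'-x_j\ge|J|$ for all but $2c_1k$ indices. Split the axes into two equal groups. Let $\Delta_1,\Delta_2$ be the sums of $W_j'-W_j$ over the groups, and let $\Gamma_1,\Gamma_2$ be the corresponding sums of $D_j'-D_j$. With a suitable numbering,

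$$\Delta_2\ge\Delta_1\ge ck\ell,\qquad |\Gamma_i|\le k\eta=O(\nu^{-1/2}\Delta_1).$$

Put $\Delta_0=M(w_0'-w_0)$. Since $s_0=1/D-1/W$ and $u$ is Lipschitz,

$$|\Delta_0|\le C(|\Delta_0|+\Delta_2)/\nu+O(\nu^{1-A}),$$

and so $\Delta_0=O(\Delta_2/\nu)$.

Now exchange the weights on the first group of axes between $w$ and $w'$. By (5.2), the only part of $F(w)+F(w')$ that changes is $\log(DD')-\log(WW')$. The two products become

$$DD'+\Gamma_1(\Gamma_2+\Delta_0)\quad\text{and}\quad WW'+\Delta_1(\Delta_2+\Delta_0).$$

The sum thus falls by at least $c\Delta_1\Delta_2/\nu^2>6\varepsilon_0$, which is impossible.

*Step 5.* At the weight vectors described in Step 1, $|\partial F/\partial\theta|\le Ck\log\nu$. An $\varepsilon_0$-minimizer at one grid point is therefore a $3\varepsilon_0$-minimizer at the adjacent points. Minimizers are low at $\theta_-$ and high at $\theta_+$. By Step 4, there must be a grid point at which no $\varepsilon_0$-minimizer is low or high.

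At that point, by Step 3, at least $c_1k-1$ of the $x_j$ lie on each side of $J$. Part (ii) follows, since $\theta x_j\le Q_j\le\theta x_j+\tau^2$ and $|J|/\max J\ge c\sigma$. □

The next lemma expresses the maximum cut of a graph through logarithms of linear forms.

**LEMMA 5.3.** *Let $N$ be large, let $r>1$ be rational and put $d=(r-1)/(r+1)$. There is a function*

$$f(T)=\omega_0+\sum_{l=1}^9\omega_l\log(e^T+a_l^2)$$

*with the following properties. The numbers $\omega_1,\dots,\omega_9$ are integers with sum 0, bounded in absolute value by $(N/d)^{C_0}$ for an absolute constant $C_0$. The $a_l$ are positive rationals. All the coefficients can be computed in time polynomial in $N/d$ and the bit length of $r$. For every graph on $N$ vertices, with edge set $E$ and maximum cut size $\mathrm{mc}$:*

(i) *$\sum_{ij\in E}f(T_i-T_j)\ge-\mathrm{mc}-O(1/N)$ for all real $T_1,\dots,T_N$;*

(ii) *the sum is $-\mathrm{mc}+O(1/N)$ if, for some $T_0$, the $T_i$ are within $O(dN^{-5})$ of $T_0$ on one side of a maximum cut and of $T_0+\log r$ on the other.*

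PROOF. Put $T_*=\log r$ and $t(T)=d^{-1}\tanh(T/2)$, so that $t(T_*)=1$. Consider

$$f_0(T)=t(T)^2\{N^6\,t(T-T_*)^2\,t(T+T_*)^2-1\}.$$

Within $O(dN^{-5})$ of $0$ and of $\pm T_*$, this equals $O(N^{-4})$ and $-1+O(N^{-4})$, respectively. This proves (ii) for $f_0$.

If $f_0(T)<0$, then $|t(|T|-T_*)|<N^{-3}$. Hence $|T|=T_*+O(dN^{-3})$ and $f_0(T)\ge-1-O(N^{-3})$. The differences $T_i-T_j$ sum to zero around a cycle, and $d\le T_*/2$. So the edges on which $f_0<0$ contain no odd cycle, and there are at most $\mathrm{mc}$ of them. This proves (i) for $f_0$.

It remains to approximate $f_0$ uniformly to within $N^{-3}$. For $a\in\{1/r,1,r\}$ let $\pi_a=a/(e^T+a)\in[0,1]$, so that $\tanh\{(T-\log a)/2\}=1-2\pi_a$. The identity $\pi_a\pi_b=(b\pi_a-a\pi_b)/(b-a)$ reduces $f_0$ to a linear combination of $1$, the $\pi_a$ and the $\pi_a^2$, with coefficients $(N/d)^{O(1)}$.

For small $h>0$, both $\pi_a$ and $\pi_a^2$ are within $O(h)$ of combinations, with coefficients $O(h^{-2})$, of

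$$\log(1+jh\pi_a)=\log\{e^T+a(1+jh)\}-\log(e^T+a),\qquad j=1,2.$$

Take $h$ to be a sufficiently large fixed power of $d/N$. Rounding the coefficients of these six functions to integers costs $O(h)$. Finally, replace each $\{a(1+jh)\}^{1/2}$, $j=0,1,2$, by a sufficiently close rational. □

The last lemma raises the dimension.

**LEMMA 5.4.** *Let a design in $\mathbb R^k$ have mass exceeding 1 at the origin and on each axis away from the origin. Suppose it has a minimizer with $\mu'\Sigma^{-1}\mu\le C$. Embed it in $\mathbb R^p$, and add mass $(1+\gamma)/2$ at each of $\pm e_j$, $k<j\le p$, where $0<\gamma\le\frac12$. If the new total mass is $p+\nu$ with $\nu\ge4\kappa$, then the new objective $\Lambda^+$ satisfies*

$$0\le\min\Lambda^+-\min\Lambda-(p-k)\le Cp\gamma\log(1/\gamma).$$

PROOF. For the upper bound, use the location $(\mu',0)'$, the scatter matrix $\operatorname{diag}(\Sigma,\gamma I)$ and (2.1).

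For the lower bound, take the weights at a minimizer of $\Lambda^+$. Let $w_j^\pm$ be the weights of $\pm e_j$, and put

$$q_j=\tfrac12(1+\gamma)(w_j^++w_j^-),\qquad d_j=\frac{w_j^+-w_j^-}{w_j^++w_j^-},\qquad B=\sum q_j(1-d_j^2).$$

Let $Z$, $W$ and $F$ refer to the original points, and let $e=(0,\dots,0,1)'$. Since $e'Z^{-1}e\ge1/W$,

$$|Z^+|=|Z+Bee'|\prod q_j\ge|Z|(1+B/W)\prod q_j.$$

Together with (2.2), this gives

$$F^+\ge F+(p-k)-\tfrac12\sum\log(1-d_j^2)+\log\Big(1-\sum\frac{q_j}{W^+}d_j^2\Big).$$

By concavity, the last term is at least $\sum(q_j/W^+)\log(1-d_j^2)$. Lemma 2.1(iv) gives $W^+\ge4\ge2q_j$. Hence $F^+\ge F+p-k$. □

**PROOF OF THEOREM 3.2.** Computing the maximum cut of an unweighted graph is NP-hard [Garey, Johnson and Stockmeyer (1976)]. Let a graph on $\{1,\dots,N\}$ be given, with $N$ large.

*Step 1.* Put $k=2N^7$. Let $p$ be a fixed power of $N$, so large that $p\ge k$ and $\nu=\nu_p\ge\max(k/c_0,N^{C_0+4})$. Then $\nu$ is polynomial in $N$. Let $\mathcal R$ be a set of polynomially many rationals whose logarithms form a grid of mesh at most $\sigma N^{-5}$ in $[c\sigma,C\log\nu]$. Apply Lemma 5.3 to each $r\in\mathcal R$, and let $\Omega$ be the largest $|\omega_l|$, $l\ge1$, that occurs. If $x_0=0$, then $\sigma=1$ and so $\Omega/\nu=O(N^{-4})$.

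For $r\in\mathcal R$, $1\le l\le9$ and distinct $j_1,\dots,j_4\le k$, define the *probe*

$$y(r,l;j_1,\dots,j_4)=Y\{e_{j_1}-e_{j_2}+a_l(e_{j_3}-e_{j_4})\}.$$

Let $\mathcal D_\theta^*$ be $\mathcal D_\theta$ together with mass $\zeta\Omega$ at every probe. This design is invariant under permutations of the axes.

Obtain $\mathcal D_{\theta,r}$ from $\mathcal D^*_\theta$ by adding the signed mass $\zeta\omega_l$ at $y(r,l;2i-1,2i,2j-1,2j)$, for every $l$ and every edge $ij$ with $i<j$. All masses stay nonnegative, and the total is unchanged.

The numbers $Y$ and $\zeta$ are chosen in Step 2. Put $\gamma=\zeta^2/p^2$, and choose $\nu'$ so that these designs have total mass $k+\nu-(p-k)\gamma$. All the estimates are uniform in $\nu'\in[\nu-1,\nu]$.

*Step 2.* Let $(\mu,\Sigma)$ be an $\varepsilon_1$-minimizer for $\mathcal D_\theta$, where $\varepsilon_1\le\varepsilon_0$. Let $w$ be the weights of Lemma 2.1(iii), and put $\xi_j=1/Q_j$. By (5.2),

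$$\Sigma_w^{-1}=\operatorname{diag}(\xi_j)+D^{-1}bb',\qquad b_j=U_j/Q_j.$$

If $x_0>0$, then every $b_j=1$, and the second term vanishes on the probes. If $x_0=0$, its relative contribution on a probe is $O(1/\nu)$, by the Cauchy–Schwarz inequality and $U_j^2/Q_j\le W_j\le C$. Also $\mu'\Sigma^{-1}\mu=O(1)$ and $\xi_j\ge c$. By (2.1), the squared distance $s$ of a probe therefore satisfies

$$R(s)=1+2\log Y+\log\{\xi_{j_1}+\xi_{j_2}+a_l^2(\xi_{j_3}+\xi_{j_4})\}+O\{\varepsilon_1^{1/2}+Y^{-1}+\nu^{-1}1(x_0=0)\}.$$

Take $Y$ and $1/\varepsilon_1$ to be fixed powers of $\lceil\nu\rceil$, so large that the error term is $O(N^{-3}/\Omega)$. Put $T_i=\log(\xi_{2i-1}+\xi_{2i})$. Since $\sum_{l\ge1}\omega_l=0$, the objectives of $\mathcal D_{\theta,r}$ and $\mathcal D^*_\theta$ satisfy

$$\zeta^{-1}(\Lambda_{\theta,r}-\Lambda^*_\theta)+|E|\omega_0=\sum_{ij\in E}f(T_i-T_j)+O(1/N) \tag{5.5}$$

at $(\mu,\Sigma)$.

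The function $R$ is bounded below, and at a minimizer for $\mathcal D_\theta$ it is $O(\log\nu)$ on each probe. We can therefore take $1/\zeta$ to be a fixed power of $\lceil\nu\rceil$, so large that every minimizer of $\Lambda_\theta^*$ or $\Lambda_{\theta,r}$ is an $\varepsilon_1$-minimizer for $\mathcal D_\theta$.

*Step 3.* Let

$$V(\theta,r)=\zeta^{-1}(\min\Lambda_{\theta,r}-\min\Lambda^*_\theta)+|E|\omega_0.$$

Apply (5.5) at a minimizer of $\Lambda_{\theta,r}$. Lemma 5.3(i) gives $V(\theta,r)\ge-\mathrm{mc}-O(1/N)$ for all $\theta$ and $r$.

*Step 4.* Take $\theta$ from Lemma 5.2(ii), and take a minimizer of $\Lambda_\theta^*$. The numbers $\log\xi_j$ are $O(\log\nu)$, and at least $ck$ of them lie on each side of an interval of length $c\sigma$.

Divide each side into $O(N^5\log\nu)$ cells, so that a cell at distance $x$ from the midpoint of the interval has length at most $N^{-5}\min(1,x)$. Since $k=2N^7$, some cell on each side contains at least $2N$ of the numbers. Choose $r\in\mathcal R$ with $\log r$ nearest to the distance between these two cells.

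Now permute the axes, which leaves $\Lambda^*_\theta$ unchanged. Let axes $2i-1$ and $2i$ both come from the first cell or both from the second, according to the side of a maximum cut on which $i$ lies. Since $d\ge\frac13\min(1,\log r)$, Lemma 5.3(ii) applies. By (5.5), $V(\theta,r)\le-\mathrm{mc}+O(1/N)$.

*Step 5.* Thus $\mathrm{mc}$ is the integer nearest to $-\min_{\theta,r}V(\theta,r)$. Extend every design to $\mathbb R^p$ by Lemma 5.4. This changes $V$ by $o(1)$.

The extended designs have total mass $p+\nu_p$ and satisfy Condition D\*. Their masses have a common denominator polynomial in $N$, so they are samples of polynomial size. Replicate each sample until $n\ge N/\zeta$. A pair $(\mu,\Sigma)$ with $L\le\min L+1$ then determines $\min\Lambda^+$ to within $2\zeta/N$. Polynomially many such pairs determine $\mathrm{mc}$. □

**PROOF OF THEOREM 4.1.** Fix a small $\varepsilon<\delta/3$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$.

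*Step 1.* We first amplify Condition B by randomized graph products, as in Berman and Schnitger (1992). The result will be a bipartite graph with adjacency relation $\sim$ and sides $A$ and $B$, where $|B|=q\le p^\varepsilon$ and $|A|=p-q$. With probability tending to 1 it has the following property.

- In case (a), some $S\subset A$ with $|S|\ge p^{1-\varepsilon}$ has at most $\varepsilon q$ neighbors.
- In case (b), for every $U\subset B$ with $|U|\ge\varepsilon q$, fewer than $q$ vertices of $A$ have no neighbor in $U$.

Take the bipartite complement of a graph from Condition B, with parameter $\delta_1$. Choose an integer $r$ with $(2/3)^r\le\varepsilon$, and join two $r$-tuples of vertices when they are joined in every coordinate.

In case (a), a set of left tuples of density at least $3^{-r}$ has a neighborhood of density at most $\varepsilon$. In case (b), any two sets of density at least $r\delta_1$ on opposite sides are joined by an edge. This follows by induction on $r$, because in each set the first coordinates whose fibers have density at least $(r-1)\delta_1$ themselves have density at least $\delta_1$.

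Let $B$ be the set of right tuples, and put $p=\lceil q^{1/\varepsilon}\rceil$ and $h=\lceil\log p/\log\{1/(r\delta_1)\}\rceil$. Each vertex of $A$ is a list of $h$ independent uniform left tuples, and it is joined to all their neighbors. Take $\delta_1$ so small that $r\delta_1\le\varepsilon$ and $3^{-rh}\ge3^{-r}p^{-\varepsilon/2}$.

The first property follows from Chebyshev's inequality. For the second, a vertex of $A$ misses a given $U$ with probability at most $1/p$. The probability that some $U$ is missed by $q$ vertices is thus at most $2^q/q!$.

*Step 2.* Let $e_j$, $j\in A$, and $f_l$, $l\in B$, be the coordinate vectors of $\mathbb R^p$. Write $\nu=\nu_p$ and $\gamma=p^{-2}$. The design consists of the following groups of points.

- Group $j\in A$ has the $2q$ points $e_j\pm1(j\sim l)f_l$, $l\in B$, each of mass $(1+\gamma)/(2q)$.
- Group 0 has the points $\pm f_l$, each of mass $M/(2q)$, and the points $\pm pf_l$, each of mass $(1-1/q)/2$.

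Here $M\in[\nu,\nu+1]$ is chosen to make the total mass $p+\nu$.

To verify Condition D\*, consider the affine functions that vanish on $\mathcal H$. They form a space of dimension $m=p-\dim\mathcal H$. Those that also vanish on group 0 form a subspace of dimension $m'\ge m-q-1$, and they are constant on each group. So at least $m'$ whole groups $j\in A$ lie outside $\mathcal H$. If $m'<m$, then some point $\pm f_l$ also lies outside, and its mass exceeds $q+1$.

Let $W_j$ be the total weight of group $j$. Let $P$ be the sum, over the groups, of the weighted scatter matrices of the $f$-coordinates about the group means. Taking the group indicators as coordinates gives

$$|Z_w|=|P|\,W_0\prod_{j\in A}W_j.$$

Put $F^\circ=p+\log\nu+2(q-1)\log p$ and

$$\Psi(x)=\frac1q\sum_{l\in B}\log\Big(\nu+\sum_{j\sim l}x_j\Big)-\log\Big(\nu+\sum_{j\in A}x_j\Big).$$

*Step 3.* Given $x_j\in[\nu/p,1]$, put $E_l=M+(1+\gamma)\sum_{j\sim l}x_j$. Assign weight $x_j$ to the points of group $j$, weight 1 to $\pm f_l$, and weight $E_l/p^2$ to $\pm pf_l$. Then $P=\operatorname{diag}(E_l)$, and

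$$F=F^\circ+\Psi(x)+O(1).$$

In particular, $\min F\le F^\circ+O(1)$. In case (a), take $x_j=1$ on $S$ and $x_j=\nu/p$ elsewhere. This gives

$$\min F\le F^\circ-\log(p/\nu)+O(\varepsilon\log p). \tag{5.6}$$

*Step 4.* Now consider the weights at a minimizer. The points $\pm f_l$ have leverage at most 1, so $\psi(s)\le2q/M<1$ there. Their weights are therefore equal to 1.

Let $x_j$ be the mean weight in group $j$, and put $\chi_j=\log x_j-\operatorname{ave}\log w_i\ge0$, the average being over that group. Call the group *good* if all its weights are at least $x_j/2$. A group that is not good has $\chi_j\ge c/q$. Put $\tilde x_j=x_j$ for good groups and $\tilde x_j=0$ otherwise.

The scatter matrix of a group increases with the weights. It also dominates the sum of the scatter matrices of disjoint subsets of the group. Divide group 0 according to the axes, and let $\bar w_l$ be the mean weight of $\pm pf_l$. Then $P$ dominates the diagonal matrix with entries

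$$\frac1{2q}\Big(\nu+\sum_{j\sim l}\tilde x_j\Big)+\Big(1-\frac qM\Big)\Big(1-\frac1q\Big)p^2\bar w_l.$$

Use $\log(a+b)\ge q^{-1}\log a+(1-q^{-1})\log b$, the inequality of the arithmetic and geometric means for $\bar w_l$, and $q^2\le M$. We obtain

$$\min F\ge F^\circ+\sum\chi_j+\frac1q\sum_l\log\Big(\nu+\sum_{j\sim l}\tilde x_j\Big)-\log W-O(\log q).$$

Since $W\le p+\nu$, Step 3 shows that $\sum\chi_j=O(\log p)$. So only $O(q\log p)\le\nu$ groups fail to be good, and $W\le C(\nu+\sum\tilde x_j)$. Hence

$$\min F\ge F^\circ+\Psi(\tilde x)-O(\log q).$$

*Step 5.* Suppose case (b) holds, and put $X=\sum\tilde x_j$. If $X\le2\nu$, then $\Psi(\tilde x)\ge-\log3$.

Otherwise let $U=\{l\mid\sum_{j\sim l}\tilde x_j<X/(2q)\}$. The vertices with no neighbor in $U$ contribute at least $X/2>q$ to $X$, so there are more than $q$ of them. Thus $|U|<\varepsilon q$, and

$$\Psi(\tilde x)\ge(1-\varepsilon)\log\{X/(2q)\}-\log(2X).$$

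In either event,

$$\min F\ge F^\circ-O(\varepsilon\log p). \tag{5.7}$$

Since $\log(p/\nu)\ge\delta\log p$, the gap between (5.6) and (5.7) exceeds $\frac12(1+\alpha)\log(p/\nu)$ when $\varepsilon$ is small. Recall that $L=\frac12n\Lambda$ and $\min\Lambda=\min F$. An algorithm with the stated guarantee, repeated a few times, would therefore distinguish case (a) from case (b), contrary to Condition B. □
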